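# A short proof of convergence of backtracking linesearch under the Kurdyka-Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Noll and Rondepierre proved that backtracking linesearch along gradient oriented directions converges to a single critical point when the objective is of class $C^1$, has the Kurdyka-Łojasiewicz property and has a bounded initial sublevel set. We give a short self-contained proof under the same hypotheses. It rests on one observation: the desingularized objective value plus a multiple of the *truncated* distance to an accumulation point is eventually nonincreasing. The proof also covers memorized steplengths for $C^1$ objectives. It extends to trust-region methods with bounded model Hessians and strong descent, provided very successful steps do not shrink the radius.

**Key words:** Descent method, Kurdyka-Łojasiewicz inequality, truncated distance, backtracking, memorized steplength, trust-region.

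## 1 Introduction

Classical theory shows that the accumulation points of a backtracking descent method are critical [4, Proposition 1.2.1]. Absil *et al.* [1] used the Łojasiewicz inequality to obtain convergence of the whole sequence of iterates. The main theorem of Noll and Rondepierre [12, Theorem 1] gives both conclusions for gradient oriented backtracking, assuming that the objective is $C^1$, has the Kurdyka-Łojasiewicz (KL) property and has a bounded initial sublevel set. Our purpose is to simplify its proof.

The difficulty is that the KL inequality holds only near an accumulation point, and the iterates might leave that neighborhood. The proofs known to us handle this in one of two ways. The first makes the inequality uniform over the set of all accumulation points by a finite covering [2, 5, 12]. The second selects a good starting index and traps all later iterates in a ball, by induction or by considering the first exit [1, 3, 13]. Both sum the lengths of the steps. A related device counts the length spent crossing an annulus, see [7, Lemma 3.1]. The shortest earlier route to the theorem that we know combines the trapping argument of [1, Theorems 3.2 and 3.4] with the criticality argument of [4].

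Here we truncate the distance to an accumulation point at the radius of its KL neighborhood. Inside the neighborhood, the KL inequality pays for any increase of this distance. Outside, the truncated distance cannot increase at all. We obtain a monotone sequence with a subsequence tending to zero, and convergence follows. There is no covering, no trapping, no series and no Cauchy criterion. Criticality is checked afterwards at the limit, where no subsequences need to be extracted.

The truncation is the step we have not found in earlier work. The other ingredients are known. The one-step estimate (4) is the usual KL estimate, as in [1, 12]. Trading distance against the decrease of a potential is familiar from Caristi's theorem [6]. Lemma 2 is the standard mean value argument for the Armijo rule [4], and Section 5 uses the standard lower bound on the trust-region radius [10, Chapter 4]. Proving convergence before criticality is the order used by Schneider and Uschmajew [13], who assume a locally Lipschitz gradient for the second step.

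Section 2 contains the truncation argument, and Section 3 completes the proof of the main theorem. Sections 4 and 5, which are not needed for it, treat memorized steplengths and trust-regions. No proof below relies on a cited result.

## 2 The Kurdyka-Łojasiewicz condition and strong descent

Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is of class $C^1$, and $B(a,\delta)$ is the open Euclidean ball. For a sequence $x^j$ we write

$$g_j=\nabla f(x^j),\qquad s_j=x^{j+1}-x^j .$$

The following notion originates with Łojasiewicz [9] and Kurdyka [8]. It is [12, Definition 1] for a $C^1$ function.

**Definition 1.** The function $f$ has the *KL property* at $\bar x$ if there are $r,\eta>0$ and a continuous concave $\varphi:[0,\eta]\to[0,\infty)$ with $\varphi(0)=0$, of class $C^1$ and with $\varphi'>0$ on $(0,\eta)$, such that

$$\varphi'\big(f(x)-f(\bar x)\big)\,\|\nabla f(x)\|\ge 1 \tag{1}$$

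whenever $\|x-\bar x\|<r$ and $0<f(x)-f(\bar x)<\eta$. We say that $f$ satisfies the *KL condition* if this holds at every $\bar x$.

It makes no difference to require this only at critical points, since $\varphi(s)=2s/\|\nabla f(\bar x)\|$ works at any other point.

**Lemma 1.** *Let $x^j$ be an infinite sequence such that $f(x^j)$ is strictly decreasing and, for some $\sigma>0$, the strong descent condition*

$$f(x^j)-f(x^{j+1})\ge\sigma\|g_j\|\,\|s_j\| \tag{2}$$

*holds for all $j$. If $f$ has the KL property at an accumulation point $\bar x$ of the sequence, then $x^j\to\bar x$.*

*Proof.* Take $r,\eta,\varphi$ from Definition 1. The numbers $f_j=f(x^j)-f(\bar x)$ decrease strictly and have a subsequence tending to $0$. Hence $0<f_j<\eta$ for all large $j$. For these $j$ put

$$V_j=\varphi(f_j)+\sigma\min\{\|x^j-\bar x\|,\,r\}. \tag{3}$$

We claim that $V_{j+1}\le V_j$. If $\|x^j-\bar x\|\ge r$, this is clear, because the first term decreases and the second already has its largest possible value. If $\|x^j-\bar x\|<r$, then concavity, (2) and (1) give

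$$\varphi(f_j)-\varphi(f_{j+1})\ \ge\ \varphi'(f_j)(f_j-f_{j+1})\ \ge\ \sigma\varphi'(f_j)\|g_j\|\,\|s_j\|\ \ge\ \sigma\|s_j\|, \tag{4}$$

while the second term grows by at most $\sigma\|s_j\|$, by the triangle inequality. This proves the claim.

Along a subsequence of iterates tending to $\bar x$ we have $V_j\to0$. By monotonicity the whole sequence $V_j$ tends to $0$, and so $x^j\to\bar x$. ∎

## 3 Backtracking without memory

We recall the method of [12, Algorithm 1].

**Definition 2.** Fix $0<c<1$. A vector $d\neq0$ is *gradient oriented* at a noncritical point $x$ if

$$-\nabla f(x)^\top d\ \ge\ c\,\|\nabla f(x)\|\,\|d\|. \tag{5}$$

---

**Algorithm 1** Backtracking without memory.

**Parameters:** $0<\gamma<1$, $0<c<1$, $0<\underline\theta<\overline\theta<1$, $\tau>0$.

1. **Start.** Pick $x^1$ and set $j=1$.
2. **Direction.** If $g_j=0$, stop. Otherwise pick $d^j$ gradient oriented at $x^j$.
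3. **First trial.** Pick $t\ge\tau\|g_j\|/\|d^j\|$.
4. **Backtracking.** As long as the trial point $y=x^j+td^j$ violates
$$f(y)-f(x^j)\le\gamma\, g_j^\top(y-x^j), \tag{6}$$
replace $t$ by any number in $[\underline\theta t,\overline\theta t]$.
5. **Update.** Set $x^{j+1}=x^j+td^j$, increase $j$ by one and return to step 2.

---

Inequality (6) is the test $\rho_k\ge\gamma$ of [12] with the denominator cleared. Near a noncritical point, every short gradient oriented step passes it.

**Lemma 2.** *If $\nabla f(a)\ne0$, there is $\delta>0$ such that*

$$f(y)-f(x)\le\gamma\nabla f(x)^\top(y-x)$$

*whenever $x,y\in B(a,\delta)$ and $y-x$ is gradient oriented at $x$.*

*Proof.* By continuity of $\nabla f$, choose $\delta$ such that $\|\nabla f(z)-\nabla f(x)\|\le(1-\gamma)c\|\nabla f(x)\|$ for all $x,z\in B(a,\delta)$. Put $p=y-x$. For some $z\in[x,y]$, the mean value theorem and (5) give

$$f(y)-f(x)=\nabla f(z)^\top p\ \le\ \nabla f(x)^\top p+(1-\gamma)c\|\nabla f(x)\|\,\|p\|\ \le\ \gamma\nabla f(x)^\top p .\qquad ∎$$

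Taking $a=x=x^j$ shows that step 4 ends after finitely many reductions of $t$. We can now prove [12, Theorem 1].

**Theorem 1.** *Suppose $f$ is of class $C^1$ and satisfies the KL condition, and that $\Omega=\{x: f(x)\le f(x^1)\}$ is bounded. Then Algorithm 1 either stops at a critical point, or its iterates converge to a critical point of $f$.*

*Proof.* 1) Assume that the algorithm does not stop. By (6) and (5),

$$f(x^j)-f(x^{j+1})\ge c\gamma\|g_j\|\,\|s_j\|>0 .$$

The iterates therefore stay in $\Omega$ and have an accumulation point $\bar x$. Lemma 1 gives $x^j\to\bar x$, and in particular $s_j\to0$.

2) Suppose $\nabla f(\bar x)\ne0$, and take $\delta$ from Lemma 2 with $a=\bar x$. If the $j$th linesearch backtracks, its last rejected point $y$ satisfies $\|y-x^j\|\le\|s_j\|/\underline\theta$. For large $j$ this puts both $x^j$ and $y$ in $B(\bar x,\delta)$, so that $y$ could not have been rejected. Hence the first trial is accepted for all large $j$.

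3) Step 3 now gives $\|s_j\|\ge\tau\|g_j\|$ for all large $j$. Letting $j\to\infty$ yields $\nabla f(\bar x)=0$, a contradiction. ∎

*Remark 1.* Boundedness of $\Omega$ served only to provide an accumulation point, and the KL property was used only at that point. Finite length of the path is not needed in the proof, but it follows. Once $x^j\to\bar x$ is known, (4) holds for all large $j$ and telescopes to $\sum_j\|s_j\|<\infty$.

## 4 Backtracking with a memorized steplength

In [12, Algorithm 2], each linesearch starts from the steplength accepted in the previous one, possibly enlarged.

---

**Algorithm 2** Backtracking with memory.

**Parameters:** $\gamma,c,\underline\theta,\overline\theta$ as before, $\gamma<\Gamma<1$, $\Theta>1$, $\tau_1=1$.

Run Algorithm 1 with the following changes.

- In step 2, normalize the direction so that $\|d^j\|=\|g_j\|$.
- In step 3, take $t=\tau_j$.
- In step 5, set $\tau_{j+1}=\Theta t$ if the accepted point also satisfies (6) with $\Gamma$ in place of $\gamma$, and $\tau_{j+1}=t$ otherwise.

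---

Convergence is proved in [12, Theorem 2] by a separate argument that needs $f\in C^{1,1}$. The proof above applies with $f\in C^1$. Related results for nonsmooth objectives appear in [11], and we claim no priority for this extension.

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 2 either stops at a critical point, or its iterates converge to a critical point of $f$.*

*Proof.* Parts 1) and 2) of the previous proof do not use the choice of the first trial. So an infinite sequence of iterates has a limit $\bar x$, and if $\nabla f(\bar x)\ne0$, the first trial is accepted for all $j\ge j_0$, say. For these $j$ we get $\tau_{j+1}\ge\tau_j$, and thus $\|s_j\|=\tau_j\|g_j\|\ge\tau_{j_0}\|g_j\|$. Letting $j\to\infty$ gives the same contradiction. ∎

## 5 Trust-region methods for $C^1$ objectives

Let $B_j$ be matrices with $\|B_j\|\le\beta$ for some $\beta>0$. The decrease predicted by the quadratic model for a step $p$ from $x^j$ is

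$$q_j(p)=-g_j^\top p-\tfrac12p^\top B_jp .$$

In this notation, [12, Algorithm 3] reads as follows.

---

**Algorithm 3** Trust-region method.

**Parameters:** $0<\gamma<\Gamma<1$, $0<c<1$, $0<\underline\theta<\overline\theta<1$.

1. **Start.** Pick $x^1$ and a radius $\Delta>0$, and set $j=1$.
2. **Model.** If $g_j=0$, stop. Otherwise pick $B_j$.
3. **Trial.** Pick $p$ with $\|p\|\le\Delta$ and $q_j(p)\ge c\max_{0\le t\le\Delta}q_j(-tg_j/\|g_j\|)$. Put $\rho=\big(f(x^j)-f(x^j+p)\big)/q_j(p)$.
4. **Rejection.** If $\rho<\gamma$, return to step 3 with a new radius $\Delta^+\in[\underline\theta\Delta,\overline\theta\Delta]$.
5. **Acceptance.** Otherwise set $x^{j+1}=x^j+p$. Pick $\Delta^+\ge\Delta$ if $\rho>\Gamma$ and $\|p\|=\Delta$, and $\Delta^+\in[\overline\theta\Delta,\Delta]$ in all other cases. Increase $j$ by one and return to step 2 with radius $\Delta^+$.

---

Inserting $t=\min\{\Delta,\|g_j\|/\beta\}$ in step 3 gives the Cauchy estimate

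$$q_j(p)\ge\tfrac c2\|g_j\|\min\{\Delta,\|g_j\|/\beta\}>0. \tag{7}$$

The next lemma takes the place of Lemma 2.

**Lemma 3.** *If $\nabla f(a)\ne0$, there are $\delta,\kappa>0$ such that every trial at an iterate $x^j\in B(a,\delta)$ satisfies $q_j(p)\ge\kappa\min\{\Delta,\delta\}$, and satisfies $\rho>\Gamma$ if $\Delta\le\delta$.*

*Proof.* Put $\mu=\|\nabla f(a)\|/2$ and $\kappa=c\mu/2$. Choose $0<\delta\le\mu/\beta$ so small that

$$\|\nabla f(x)\|\ge\mu,\qquad \|\nabla f(z)-\nabla f(x)\|+\tfrac12\beta\delta<(1-\Gamma)\kappa$$

for all $x,z\in B(a,2\delta)$. The first assertion follows from (7). If $\Delta\le\delta$, the mean value theorem gives $z\in[x^j,x^j+p]$ with

$$(1-\rho)\,q_j(p)=(\nabla f(z)-g_j)^\top p-\tfrac12p^\top B_jp<(1-\Gamma)\kappa\Delta\le(1-\Gamma)\,q_j(p).\qquad ∎$$

Taking $a=x^j$ shows that only finitely many trials are rejected at each iterate.

To obtain criticality of the limit we impose the customary rule (cf. [10, Algorithm 4.1])

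$$\Delta^+\ge\Delta\quad\text{whenever }\rho>\Gamma. \tag{8}$$

Step 5 always permits this choice. The next result is [12, Theorem 4] with (8) added, and Remark 2 shows that (8) cannot simply be dropped.

**Theorem 3.** *Assume the hypotheses of Theorem 1. Suppose that the matrices $B_j$ are uniformly bounded and that the iterates of Algorithm 3 satisfy (2) for some $\sigma>0$. Then the algorithm either stops at a critical point, or its iterates converge. If (8) holds, the limit is critical.*

*Proof.* 1) Assume that the algorithm does not stop. By (7), $f(x^j)-f(x^{j+1})\ge\gamma q_j(s_j)>0$. So the iterates stay in $\Omega$, and by Lemma 1 they converge to some $\bar x$.

2) Assume (8), suppose $\nabla f(\bar x)\ne0$, and take $\delta,\kappa$ from Lemma 3 with $a=\bar x$. From some iteration on, all iterates lie in $B(\bar x,\delta)$. Let $\Delta_0$ be the first radius used in that iteration. From then on, a radius $\Delta\le\delta$ is not reduced, by Lemma 3 and (8), and a radius $\Delta>\delta$ is followed by one larger than $\underline\theta\delta$. All these radii are therefore at least $\Delta_*=\min\{\Delta_0,\underline\theta\delta\}$. Lemma 3 gives $f(x^j)-f(x^{j+1})\ge\gamma\kappa\Delta_*>0$ for all large $j$, which contradicts $f(x^j)\to f(\bar x)$. ∎

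*Remark 2.* Without (8) the limit need not be critical. Take $f(x)=x^2/2$ on $\mathbb R$, which has the KL property at $0$ with $\varphi(s)=\sqrt{2s}$. Let $B_j=1$ and $c=\overline\theta=\frac12$, and consider the iterates $x^j=1+2^{-j}$ with radii $2^{-j}$.

The model is exact, so $\rho=1$. The maximum in step 3 is attained by the step from $x^j$ to $1$. The step $s_j$ is half of it, and is admissible by convexity of $f$. Since $s_j$ does not reach the boundary of the trust-region, step 5 allows the radius to be halved. Finally,

$$f(x^j)-f(x^{j+1})=\tfrac12(x^j+x^{j+1})|s_j|\ge\tfrac12|g_j|\,|s_j|,$$

so (2) holds. Yet $x^j\to1$ and $f'(1)\neq0$. The criticality assertion of [12, Theorem 4] should thus be read with a radius rule such as (8). The linesearch theorems are not affected.
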